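# Exact Data-Driven Conditions for Stabilizing Linear Infinite Networks by Decentralized Linear Time-Varying Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when noisy input-state data suffice to stabilize an infinite network of unknown linear time-invariant subsystems. We assume a known bounded coupling operator, on any directed graph, and data that confine the subsystem matrices to uniformly bounded sets. Then one fully decentralized linear time-varying controller exponentially stabilizes all consistent networks, with common constants, if and only if one of a sequence of convex conditions holds. A periodic controller suffices, and a spectrum defined by the data gives the supremal decay rate. For subsystems of bounded dimension on graphs of subexponential growth, the test splits without loss into decoupled finite-dimensional local problems. With bounded dimensions, bounded degree and uniform return paths, it becomes a Hautus inequality. In general, no model-by-model test can replace it: we give a cascade in which every consistent network has a static decentralized stabilizer, yet no decentralized controller stabilizes them all.

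## 1. Introduction

Vehicle strings, power grids and similar interconnections have many components, and their size is seldom fixed in advance. Treating them as infinite networks yields guarantees that do not deteriorate as components are added. The standard tool is a small-gain theorem for input-to-state stable (ISS) subsystems (Kawan et al., 2021). When the models are unknown, the guarantee has to cover every network that could have produced the measurements (van Waarde et al., 2023).

Zaker et al. (2026a) obtained such a guarantee for linear infinite networks. They solve a linear matrix inequality (LMI) for each subsystem and combine the resulting ISS certificates under a small-gain condition. Zaker et al. (2026b) treat polynomial subsystems and unknown couplings. Both results are sufficient conditions, and both require every subsystem to be stabilizable in isolation. The compositional designs of Steentjes et al. (2021) and Nakano et al. (2025) are sufficient conditions for finite networks. Wakaiki (2025) studies infinite-dimensional systems without a decentralization constraint.

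For finite networks with known models, exact answers are classical. Fixed modes are the obstruction to time-invariant decentralized control (Wang and Davison, 1973). Periodic feedback removes some of them (Anderson and Moore, 1981), and the remaining ones are known (Khargonekar and Özgüler, 1994; Gong and Aldeen, 1997). Moreover, finitely many discrete-time plants have a common periodic decentralized stabilizer whenever each has its own (Ünyelioğlu et al., 1992). We show that this last principle fails for the infinite networks consistent with a data set, so a different criterion is needed.

**Contribution.** We keep the network and noise model of Zaker et al. (2026a), assume uniformly bounded consistent sets, and allow linear time-varying local controllers.

- Theorem 1 gives a necessary and sufficient convex condition on every directed graph, together with the supremal decay rate. Subsystems may be unactuated, or unstabilizable in isolation.
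- Theorem 2 makes compositional design lossless, for bounded subsystem dimensions and subexponential graph growth.
- Theorem 3 reduces the condition to a Hautus inequality, and the local controllers to first order, for bounded dimensions, bounded degree and uniform return paths.
- Proposition 1 shows that, without return paths, ignorance of the model can be the only obstruction.

The price of exactness is a periodic dynamic controller in place of a static gain.

**Notation.** We write $\mathbb N^+=\{1,2,\dots\}$. Euclidean and $\ell^2$ norms are denoted by $|\cdot|$, induced norms by $\|\cdot\|$, and the pseudoinverse by $Q^\dagger$. The $(i,j)$ block of an operator $Z$ is $Z_{ij}$. Spaces are complexified whenever complex scalars occur.

## 2. Preliminaries

### 2.1 Finite Subsystems

For $i\in\mathbb N^+$, consider

$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathscr N_i}D_{ij}x_j,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},\tag{1}$$

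where $\mathscr N_i\subset\mathbb N^+\setminus\{i\}$ is finite and $m_i=0$ is allowed. The matrices $A_i,B_i$ are unknown and the $D_{ij}$ are known.

### 2.2 Infinite Networks

Let $\mathbb X$ and $\mathbb U$ be the $\ell^2$ sums of the local state and input spaces. Throughout, $D=(D_{ij})$ is a bounded operator on $\mathbb X$. The network is $\dot x=Ax+Bu$, with $A=\operatorname{diag}(A_i)+D$ and $B=\operatorname{diag}(B_i)$.

Its graph has an edge $j\to i$ when $j\in\mathscr N_i$. Let $d(i,j)$ be the distance in the underlying undirected graph, and let $v(r)$ be the supremum of the cardinalities of balls of radius $r$.

**Definition 1.** A *decentralized linear controller* is a collection

$$\dot\xi_i=F_i(t)\xi_i+G_i(t)x_i,\qquad u_i=H_i(t)\xi_i+K_i(t)x_i,\qquad \xi_i\in\mathbb R^{\nu_i},\tag{2}$$

whose block-diagonal coefficient operators $F,G,H,K$ are bounded and piecewise continuous in operator norm. The state $\xi$ carries the $\ell^2$ norm.

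The local controllers exchange no messages. Static gains correspond to $\nu_i=0$ and constant $K_i$.

### 2.3 UGES Property

**Definition 2.** Let $\mu\ge0$. Controller (2) renders a set of networks *uniformly globally exponentially stable (UGES) with rate above $\mu$* if there are $M>0$ and $\mu'>\mu$ such that

$$|(x(t),\xi(t))|\le Me^{-\mu'(t-t_0)}|(x(t_0),\xi(t_0))|,\qquad t\ge t_0\ge0,$$

for every closed-loop solution of every network in the set.

## 3. Main Results

### 3.1 Data-Driven Approach

As in Zaker et al. (2026a), subsystem $i$ supplies sample matrices $\mathbf X_i$, $\mathbf U_i$, $\mathbf W_{ij}$ of its state, input and neighboring states, and a matrix $\mathbf X_i^{\rm d}$ of approximate derivatives. Put

$$Q_i=\begin{bmatrix}\mathbf X_i\\ \mathbf U_i\end{bmatrix},\qquad Y_i=\mathbf X_i^{\rm d}-\sum_{j\in\mathscr N_i}D_{ij}\mathbf W_{ij}.$$

Then $Y_i=[A_i\ B_i]Q_i-\mathcal E_i$, where the noise $\mathcal E_i$ is unknown.

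**Assumption 1.** We have $\mathcal E_i\mathcal E_i^\top\preceq\Psi_i\Psi_i^\top$ with known $\Psi_i$. Each $Q_i$ has full row rank, and $\sup_i(\|Y_iQ_i^\dagger\|+\|\Psi_i\|\|Q_i^\dagger\|)<\infty$.

The consistent sets

$$\Sigma_i=\{S:(Y_i-SQ_i)(Y_i-SQ_i)^\top\preceq\Psi_i\Psi_i^\top\}$$

are then nonempty, compact and uniformly bounded. The proofs use only these properties, so rank-deficient data can be handled by intersecting each $\Sigma_i$ with a common prior norm bound.

Each $\theta\in\Theta=\prod_i\Sigma_i$ defines a consistent network $(A(\theta),B(\theta))$.

**Definition 3.** The data are *$\mu$-informative* if one controller (2) renders the set of consistent networks UGES with rate above $\mu$. They are *informative* if this holds for $\mu=0$.

A *family* is a bounded operator-valued function $Z$ on $\Theta$, with norm $\|Z\|=\sup_\theta\|Z(\theta)\|$. From now on, $A$ and $B$ denote families. A *local operator* is a bounded block-diagonal operator that does not depend on $\theta$.

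A *word* is a finite product of *letters* $A$ and $BK$, where the local operator $K:\mathbb X\to\mathbb U$ may change from letter to letter. The empty word is $I$. Define

$$\mathcal J=\operatorname{span}_{\mathbb R}\{\text{words containing at least one letter }BK\}.$$

A word in $\mathcal J$ describes a signal that local controllers relay through the plant. Since $\mathcal J$ is a linear space, optimization over it is convex. Closure under such products is also the source of convexity in quadratic invariance (Rotkowitz and Lall, 2006).

**Definition 4.** The *obstruction spectrum* $\sigma_*$ of the data is the set of $\lambda\in\mathbb C$ such that

$$\|I-(\lambda I-A)p(A)-J\|\ge1$$

for every complex polynomial $p$ and every $J\in\mathcal J+\mathrm i\mathcal J$.

The same $p$ and the same local operators must serve all $\theta$. Thus $\sigma_*$ is a property of the whole consistent set.

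**Theorem 1.** Let Assumption 1 hold and let $\mu\ge0$. The following are equivalent.

1. The data are $\mu$-informative.
2. There are $h>0$, $s\in\mathbb N^+$ and $J\in\mathcal J$ such that
$$\|(I+h(A+\mu I))^s+J\|<1.\tag{3}$$
3. Every $\lambda\in\sigma_*$ satisfies $\operatorname{Re}\lambda<-\mu$.
4. A periodic, piecewise constant controller (2), with $\nu_i=qm_i$ for one integer $q$, renders the consistent networks UGES with rate above $\mu$.

In particular, for informative data, the supremum of the decay rates achievable by controllers (2) is $-\max\operatorname{Re}\sigma_*$. It is $+\infty$ if $\sigma_*$ is empty.

The proofs of all three theorems are in the Appendix.

**Remark 1.** The proof of Zaker et al. (2026a, Theorem 2) uses only that $[A_i\ B_i]\in\Sigma_i$. Hence the bounded static controller of their Theorem 3 stabilizes all consistent networks with common constants. Under Assumption 1, their LMI and small-gain conditions therefore imply (3) with $\mu=0$. Section 4.2 shows that the converse fails.

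**Remark 2.** The periodic controllers need a common clock. They are built from (3) by high-gain and fast-switching approximations, and we give no bound on their gains or switching frequency. Emulating richer feedback by periodic probing is an idea used by Miller (2003) and Miller and Davison (2011) for finite-dimensional plants.

### 3.2 Infinite-Dimensional Compositional Reasoning

Condition (3) involves the entire network. We now replace it by independent finite-dimensional problems, one per subsystem.

**Assumption 2.** The graph has bounded degree, and $\sup_i(n_i+m_i)<\infty$.

In this subsection we also assume *subexponential growth*, that is, $v(r)^{1/r}\to1$. This includes lines and lattices of any dimension, with any orientation of the edges.

An *elementary gain at $j$* is a local operator $\mathbb X\to\mathbb U$ whose only nonzero entry is a $1$ in block $j$. A *level* is a tuple $(h,s,r,b)$ with $h,b>0$ and integers $1\le s\le r$.

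Fix a level. Let $\mathcal T_j$ be the finite set of words of length at most $r$ that contain a gain, whose gains are elementary and within distance $r$ of $j$, and whose rightmost gain is at $j$. For coefficients $c=(c_j)$ with $c_j\in[-b,b]^{\mathcal T_j}$, put

$$\mathcal M(c)=(I+hA)^s+\sum_j\sum_{w\in\mathcal T_j}c_{j,w}\,w.$$

Each block of this sum has finitely many nonzero terms. Let $E_j$ embed $\mathbb R^{n_j}$ into $\mathbb X$. The column $\mathcal M(c)E_j$ has at most $v(r)$ nonzero blocks. It is affine in the $c_i$ and polynomial in the $\theta_i$ with $d(i,j)\le r$, and it depends on no others. Set

$$\gamma=\frac1{3\sqrt{v(r)}},\qquad C\ge\|(I+hA)^s\|+b\,v(r)\sup_j\sum_{w\in\mathcal T_j}\|w\|.$$

Choose $\delta>0$, and then an integer $\bar r$, such that

$$C(e^{2\delta r}-1)\le\frac\gamma2,\qquad C\sum_{t>\bar r}v(t)e^{-\delta t}\le\frac\gamma2.\tag{4}$$

The *local problem at $k$* is to find coefficients $c^k$, with entries in $[-b,b]$, such that

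$$\|\mathcal M(c^k)E_j\|<\gamma\qquad\text{for all $j$ with }d(j,k)\le\bar r.\tag{5}$$

This convex problem involves only the coefficients and data sets within distance $\bar r+r$ of $k$. The other coefficients are set to zero. Different local problems share no unknowns.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the graph have subexponential growth. The data are informative if and only if there is a level at which every local problem (5) is feasible. In that case, any solutions $c^k$ can be combined as

$$c_j=\sum_kp_k(j)\,c_j^k,\qquad p_k(j)=\frac{e^{-\delta d(k,j)}}{\sum_{k'}e^{-\delta d(k',j)}},\tag{6}$$

and $\mathcal M(c)$ is a certificate of the form (3) for $\mu=0$, with $\|\mathcal M(c)\|\le2/3$.

**Remark 3.** Each local problem reduces exactly to LMIs. We use the following result of Scherer and Hol (2006). Let $P,\Gamma$ be symmetric polynomial matrices in a finite-dimensional variable $z$, where $\Gamma$ is block diagonal with one block of the form $\rho^2-|z|^2$. If $P\succ0$ on $\{\Gamma\succeq0\}$, then

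$$P-\epsilon I=S^\top S+\sum_lS_l^\top\Gamma S_l$$

for some $\epsilon>0$ and finitely many polynomial matrices $S,S_l$.

Write (5) by a Schur complement as $P\succ0$, with $P$ affine in $c^k$. Let $\Gamma$ collect the inequalities defining the relevant $\Sigma_i$ and a redundant ball constraint. At each fixed degree, the representation is an LMI in $c^k$, $\epsilon$ and Gram matrices. Problem (5) is feasible exactly when one of these LMIs is.

If the data sets and coupling blocks take finitely many values, each level has only finitely many local problems up to relabeling. Informativity then always has a finite LMI certificate. We give no prior bound on its level or degree.

### 3.3 Networks with Return Paths

The criterion simplifies when each subsystem can act back, possibly through relays, on those that drive it. No growth condition is needed here.

**Assumption 3.** There are $\ell\in\mathbb N^+$ and $c_0\in(0,1]$ with the following property. For every $\theta$, $i$ and $j\in\mathscr N_i$, there is a chain $i=i_0,\dots,i_t=j$ with $t\le\ell$ such that, for each $a<t$, one of the blocks $(A(\theta)^lB(\theta))_{i_{a+1}i_a}$, $l\le\ell$, has an entry of modulus at least $c_0$.

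**Theorem 3.** Let Assumptions 1–3 hold and let $\mu\ge0$. The following are equivalent.

1. The data are $\mu$-informative.
2. For each $\theta$ there are $M>0$ and $\mu'>\mu$ such that every initial state admits an input with $|x(t)|+|u(t)|\le Me^{-\mu't}|x(0)|$.
3. For each $\lambda$ with $\operatorname{Re}\lambda\ge-\mu$ there is $\delta_\lambda>0$ such that
$$|(\lambda I-A(\theta)^\top)y|^2+|B(\theta)^\top y|^2\ge\delta_\lambda|y|^2\qquad\text{for all }\theta,y.\tag{7}$$
4. A periodic, piecewise constant controller (2) with all $\nu_i=1$ renders the consistent networks UGES with rate above $\mu$.

Statement 2 allows centralized inputs computed from the true model. Under these assumptions, neither decentralization nor model uncertainty lowers the supremal decay rate.

## 4. Case Studies

Both examples are solved analytically.

### 4.1 A Cascade Obstructed Only by Uncertainty

For $k\ge1$, consider three scalar subsystems

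$$\dot a_k=-a_k+3(a_{k-1}-c_{k-1}),\qquad \dot b_k=-b_k+128a_k+u_k,\qquad \dot c_k=-\vartheta_kc_k+b_k,$$

with $a_0=c_0=0$. The first two are identified from noise-free data. The third has $Q=1$, $Y=-12$ and $\Psi=4$, so that $\vartheta_k\in[8,16]$. Assumptions 1 and 2 hold, and the graph has linear growth.

**Proposition 1.** Every finite truncation of this cascade is stable in open loop. Every consistent infinite network is exponentially stabilized by a static decentralized gain, with gain bound, overshoot and rate independent of $\theta$. Nevertheless, no deterministic causal fully decentralized controller, linear or nonlinear, exponentially stabilizes all consistent networks.

Here a controller is understood to determine the trajectories uniquely, node by node along the cascade.

*Proof.* The truncations are triangular with negative diagonal entries.

For known $\vartheta_k$, put $\pi_k=128/\vartheta_k\in[8,16]$ and $u_k=(1-\pi_k)b_k$. The transfer function from $a_k$ to $a_{k+1}$ is

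$$\frac3{\lambda+1}\Big(1-\frac{\pi_k}{\lambda+\pi_k}\cdot\frac{\vartheta_k}{\lambda+\vartheta_k}\Big).$$

For $\operatorname{Re}\lambda\ge0$, the bracket has modulus at most $|\lambda|(1/\pi_k+1/\vartheta_k)\le|\lambda|/4$. The transfer function is thus bounded by $3/4$. A Neumann series bounds the closed-loop resolvent on this half-plane, uniformly in $\theta$. The generators are uniformly bounded too, so the Dunford integral gives uniform exponential stability.

Now suppose that one decentralized controller stabilizes every consistent network. Start from $a_1(0)=1$, with all other plant states zero. Put $\alpha_k=\int_0^\infty a_k\,dt$ and $\beta_k=\int_0^\infty b_k\,dt$. These numbers depend only on $\vartheta_1,\dots,\vartheta_{k-1}$, because no signal travels upstream. Integrating the dynamics gives

$$\alpha_1=1,\qquad\alpha_{k+1}=3(\alpha_k-\beta_k/\vartheta_k).$$

Since $\alpha_k=2(\alpha_k-\beta_k/16)-(\alpha_k-\beta_k/8)$, one choice of $\vartheta_k\in\{8,16\}$ gives $|\alpha_{k+1}|\ge|\alpha_k|$. Choosing inductively, we obtain a consistent network with $|\alpha_k|\ge1$ for all $k$. This contradicts $\int_0^\infty x\,dt\in\mathbb X$. ∎

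Thus the joint dependence on $\Theta$ in Theorem 1 is essential, and Assumption 3 cannot be dropped from Theorem 3.

### 4.2 A Line of Unstabilizable Subsystems

Let $x_i=(\zeta_i,\eta_i)$ and

$$\dot\zeta_i=2\eta_{i+1}-\eta_{i-1},\qquad\dot\eta_i=u_i,\qquad\eta_0=0.$$

No subsystem is stabilizable in isolation. The LMI of Zaker et al. (2026a) is therefore infeasible at every node, even without noise.

Suppose that $Q_iQ_i^\top=I_3$, the realized noise is zero, and $\Psi_i=[\varepsilon\ \ 0]^\top$. The consistent networks add $a_i\zeta_i+e_i\eta_i+f_iu_i$ to $\dot\zeta_i$, where $a_i^2+e_i^2+f_i^2\le\varepsilon^2$. For adjacent nodes, $(AB)_{ji}=D_{ji}B_i$ has an entry $2$ or $-1$, so Assumption 3 holds.

**The data are informative exactly when $\varepsilon<1$, and every decay rate is then achievable.** To see this, write $y_i=(\alpha_i,\beta_i)$, with $\alpha_0=0$. The residuals in (7) are

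$$r_i^{(1)}=(\lambda-a_i)\alpha_i,\qquad r_i^{(2)}=\lambda\beta_i-e_i\alpha_i-2\alpha_{i-1}+\alpha_{i+1},\qquad r_i^{(3)}=f_i\alpha_i+\beta_i.$$

They satisfy

$$r_i^{(2)}-\lambda r_i^{(3)}+f_ir_i^{(1)}=-(e_i+a_if_i)\alpha_i-2\alpha_{i-1}+\alpha_{i+1}.$$

For $\varepsilon<1$, we have $|e_i+a_if_i|\le|e_i|+(\varepsilon^2-e_i^2)/2\le\varepsilon$. The right-hand side therefore has $\ell^2$ norm at least $(1-\varepsilon)|\alpha|$. Since $|\beta|\le|r^{(3)}|+|\alpha|$, inequality (7) holds for every $\lambda$.

For $\varepsilon\ge1$, take $e_i=-1$, $a_i=f_i=0$, $\lambda=0$ and $\beta=0$. If $\alpha$ is the normalized indicator of $\{1,\dots,N\}$, the residual is $O(N^{-1/2})$. Hence (7) fails.

**Time variation is indispensable for controllers (2), even if $\varepsilon=0$.** Suppose that (2) has constant coefficients. The map $(\zeta_i,\eta_i,\xi_i)\mapsto(u_i,\dot\xi_i)$ has more columns than rows, so it has a unit null vector $z_i$. Let $\omega_i$ be its $\eta$-component.

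If $\inf_i|\omega_i|=0$, the closed-loop generator is not bounded below, since it maps $z_i$ to a vector of norm at most $3|\omega_i|$. Otherwise, put $\eta^*_{2k+1}=2^{-k}$ and $\eta^*_{2k}=0$. Then $(\eta_i^*z_i/\omega_i)_i$ is a nonzero square-summable equilibrium. Both cases exclude exponential stability.

## References

Anderson, B.D.O. and Moore, J.B. (1981). Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control*, 26, 1133–1139.

Berberian, S.K. (1962). Approximate proper vectors. *Proc. Amer. Math. Soc.*, 13, 111–114.

Gharesifard, B. (2017). Stabilization of bilinear sparse matrix control systems using periodic inputs. *Automatica*, 77.

Gong, Z. and Aldeen, M. (1997). Stabilization of decentralized control systems. *J. Math. Systems Estim. Control*, 7.

Jurdjevic, V. and Kupka, I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier*, 31(4), 151–179.

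Kawan, C., Mironchenko, A., Swikir, A., Noroozi, N., and Zamani, M. (2021). A Lyapunov-based small-gain theorem for infinite networks. *IEEE Trans. Automat. Control*, 66, 5830–5844.

Khargonekar, P.P. and Özgüler, A.B. (1994). Decentralized control and periodic feedback. *IEEE Trans. Automat. Control*, 39, 877–882.

Miller, D.E. (2003). A new approach to model reference adaptive control. *IEEE Trans. Automat. Control*, 48, 743–757.

Miller, D.E. and Davison, E.J. (2011). Near optimal LQR control in the decentralized setting. *Proc. IEEE Conf. Decision and Control*.

Nakano, T., Aboudonia, A., Eising, J., Martinelli, A., Dörfler, F., and Lygeros, J. (2025). Dissipativity-based data-driven decentralized control of interconnected systems. arXiv:2509.14047.

Roe, J. (2003). *Lectures on Coarse Geometry*. American Mathematical Society.

Rotkowitz, M. and Lall, S. (2006). A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 51, 274–286.

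Scherer, C.W. and Hol, C.W.J. (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107, 189–211.

Steentjes, T.R.V., Lazar, M., and Van den Hof, P.M.J. (2021). Guaranteed $\mathcal H_\infty$ performance analysis and controller synthesis for interconnected linear systems from noisy input-state data. arXiv:2103.14399.

Trélat, E., Wang, G., and Xu, Y. (2020). Characterization by observability inequalities of controllability and stabilization properties. *Pure Appl. Anal.*, 2, 93–122.

Ünyelioğlu, K.A., Özgüler, A.B., and Khargonekar, P.P. (1992). Decentralized simultaneous stabilization and reliable control using periodic feedback. *Systems Control Lett.*, doi:10.1016/0167-6911(92)90104-Z.

van Waarde, H.J., Eising, J., Camlibel, M.K., and Trentelman, H.L. (2023). The informativity approach to data-driven analysis and control. arXiv:2302.10488.

Wakaiki, M. (2025). Data informativity for stabilization of discrete-time infinite-dimensional systems. arXiv:2511.16008.

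Wang, S.H. and Davison, E.J. (1973). On the stabilization of decentralized control systems. *IEEE Trans. Automat. Control*, 18, 473–478.

Zaker, M., Mironchenko, A., Nejati, A., and Lavaei, A. (2026a). Data-driven stabilizing controller design for linear infinite networks. arXiv:2606.17509.

Zaker, M., Mironchenko, A., Nejati, A., and Lavaei, A. (2026b). Data-driven global stabilization of unknown infinite networks. arXiv:2604.11024.

## Appendix

Closures and limits of families are taken in the norm of Section 3.1, so they are uniform in $\theta$.

### A. Proof of Theorem 1

Fix the dimensions $\nu_i$. The closed-loop generator is $\mathbb A+N(t)$, where

$$\mathbb A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad N=\begin{bmatrix}BK&BH\\G&F\end{bmatrix}.$$

Let $\mathcal L_0$ be the linear space of all such $N$ with local $F,G,H,K$. Let $\mathcal S$ be the closure of the set of pairs

$$\big(t_1+\dots+t_n,\ e^{t_n(\mathbb A+N_n)}\cdots e^{t_1(\mathbb A+N_1)}\big),\qquad t_l>0,\quad N_l\in\mathcal L_0.\tag{8}$$

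This is a semigroup, in which durations add and families multiply. We use it through the following observation.

**(P)** If $(T,\Phi)\in\mathcal S$ and $\|\Phi\|<e^{-\mu T}$, then a nearby pair of the form (8) satisfies the same strict inequality. Repeating its switching schedule periodically renders the consistent networks UGES with rate above $\mu$.

The next lemma adapts the Lie saturation method of Jurdjevic and Kupka (1981). See Gharesifard (2017) for a related use of periodic inputs in finite networks.

**Lemma 1.** Let $\mathcal V^+$ and $\mathcal V^-$ be the spans of the families $wBH$ and $Gw$, respectively, where $w$ is a word and $H,G$ are local. Let $T\ge0$.

(a) If $W\in\mathcal V^+$ and $R\in\mathcal V^-$, then $(T,\operatorname{diag}((I+WR)e^{TA},0))\in\mathcal S$.

(b) If $J$ lies in the closed span of these products $WR$, then $(T,\operatorname{diag}(e^Je^{TA},0))\in\mathcal S$.

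*Proof.* Define

$$\mathcal W=\{(\tau,Z):\tau\ge0,\ (t\tau,e^{tZ})\in\mathcal S\text{ for all }t\ge0\}.$$

By the Lie–Trotter formula, $\mathcal W$ is a closed convex cone. Hence $\mathcal L=\{Z:(0,\pm Z)\in\mathcal W\}$ is a closed linear space. It contains $\mathcal L_0$, because $\rho^{-1}(1,\mathbb A+\rho N)\to(0,N)$ as $\rho\to\infty$. The semigroup property gives

$$Z\in\mathcal L,\quad(\tau,Y)\in\mathcal W\quad\Longrightarrow\quad(\tau,e^{-\rho Z}Ye^{\rho Z})\in\mathcal W\quad\text{for all }\rho\in\mathbb R.\tag{9}$$

Taking $Y\in\mathcal L$ and differentiating at $\rho=0$ shows that $\mathcal L$ is closed under commutators.

Write

$$Z^+_W=\begin{bmatrix}0&W\\0&0\end{bmatrix},\qquad Z^-_R=\begin{bmatrix}0&0\\R&0\end{bmatrix}.$$

Let $L$ be a letter and $Y=\operatorname{diag}(L,0)$. Then $(\tau,Y)\in\mathcal W$, with $\tau=1$ for $L=A$ and $\tau=0$ for $L=BK$. Direct multiplication gives

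$$e^{-\rho Z_W^+}Ye^{\rho Z_W^+}=Y+\rho Z^+_{LW},\qquad e^{-\rho Z_R^-}Ye^{\rho Z_R^-}=Y-\rho Z^-_{RL}.$$

Apply (9), divide by $|\rho|$, and let $\rho\to\pm\infty$. We find that $Z_W^+\in\mathcal L$ implies $Z^+_{LW}\in\mathcal L$, and that $Z_R^-\in\mathcal L$ implies $Z^-_{RL}\in\mathcal L$. Since $Z^+_{BH},Z^-_G\in\mathcal L_0$, induction yields $Z_W^+,Z_R^-\in\mathcal L$ for all $W\in\mathcal V^+$ and $R\in\mathcal V^-$.

Next, $\Pi=\operatorname{diag}(I,0)=\lim_{\rho\to\infty}e^{-\rho\operatorname{diag}(0,I)}$ satisfies $(0,\Pi)\in\mathcal S$. Part (a) follows from

$$\Pi e^{Z_W^+}e^{Z_R^-}\Pi e^{T\mathbb A}=\operatorname{diag}((I+WR)e^{TA},0).$$

For (b), first let $J=\sum_lW_lR_l$ be a finite sum. Then

$$Z=\sum_l[Z^+_{W_l},Z^-_{R_l}]=\operatorname{diag}\Big(J,-\sum_lR_lW_l\Big)\in\mathcal L,$$

and $\Pi e^Ze^{T\mathbb A}=\operatorname{diag}(e^Je^{TA},0)$. The general case follows because $\mathcal S$ is closed. ∎

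**The quotient algebra.** The closure of $\mathbb C[A]+\mathcal J+\mathrm i\mathcal J$ is a Banach algebra of families. The closure of $\mathcal J+\mathrm i\mathcal J$ is a two-sided ideal in it. The quotient is a commutative Banach algebra in which the polynomials in the class $\hat A$ of $A$ are dense.

Thus $\lambda-\hat A$ is invertible exactly when $\|1-(\lambda-\hat A)p(\hat A)\|<1$ for some polynomial $p$. This identifies $\sigma_*$ with the spectrum of $\hat A$, so $\sigma_*$ is compact. If the quotient is zero, then $\sigma_*=\emptyset$ and all quotient norms below vanish.

Taking real parts does not increase operator norms. The quotient norm of a real family therefore equals its distance from $\mathcal J$.

**$2\Leftrightarrow3$.** Fix $h$. By the spectral radius formula, (3) holds for some $s$ and $J$ exactly when $\sigma_*$ lies in the open disc $|1+h(\lambda+\mu)|<1$. As $h\downarrow0$, these discs increase to the half-plane $\operatorname{Re}\lambda<-\mu$. Compactness of $\sigma_*$ gives the equivalence.

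**$1\Rightarrow3$.** Consider the upper-left block of a product of $n$ generators $\mathbb A+N(t_l)$. Each passage through the controller state contributes a factor $BH(t)F(t')\cdots F(t'')G(t''')$, possibly with no $F$. This factor is a letter, so the block belongs to $A^n+\mathcal J$.

The Peano–Baker series converges in norm. Hence the upper-left block of the transition operator on $[0,T]$ belongs to $e^{TA}+\overline{\mathcal J}$. It follows that $\|e^{T\hat A}\|\le Me^{-\mu'T}$ for all $T$. Therefore $\operatorname{Re}\lambda\le-\mu'$ on $\sigma_*$.

**$3\Rightarrow4$.** The spectral radius of $e^{\hat A}$ is less than $e^{-\mu}$. So $\|e^{TA}+J_0\|<e^{-\mu T}$ for some $T>0$ and $J_0\in\mathcal J$. Since $J_0e^{-TA}\in\overline{\mathcal J}$, there is a finite sum $J=\sum_{l=1}^qw_lBK_lw_l'$ with

$$\|(I+J)e^{TA}\|<e^{-\mu T}.$$

Take $\nu_i=qm_i$, and let $H_l$ select the $l$-th group of $m_i$ controller states at every node. Then $J=WR$ for $W=\sum_lw_lBH_l$ and $R=\sum_lH_l^\top K_lw_l'$. Lemma 1(a) and (P) give the controller.

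The implication $4\Rightarrow1$ is immediate. ∎

### B. Proof of Theorem 2

By bounded degree, for each $r$ the nodes have a finite coloring in which distinct nodes of the same color are more than $2r$ apart. We call it an *$r$-coloring*. Each ball of radius $r$ contains at most one node of each color.

**Parametrization.** We first check that $\mathcal M(c)-(I+hA)^s\in\mathcal J$. Fix an $r$-coloring. Group the terms by their pattern, meaning the sequence of letter types together with the matrix position and node color of each gain. There are finitely many patterns. Given the pattern and the node $j$ of the rightmost gain, there is at most one word in $\mathcal T_j$.

For each pattern, form one word by replacing every gain with the sum of the corresponding elementary gains over its color class. Weight the rightmost sum by the coefficients $c_{j,w}$. On expanding this word, every term with a gain farther than $r$ from the rightmost one vanishes. What remains is exactly the group of terms with that pattern. This proves the assertion.

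Conversely, expanding local operators into elementary gains writes any finite combination of words in $\mathcal J$ of length at most $r$ in this form, with bounded coefficients.

**Necessity.** By Theorem 1, some $Z=(I+hA)^{s_0}+J_0$ has norm $\rho<1$. Let $r_0\ge s_0$ bound the word lengths in $J_0$. Then $Z^t=(I+hA)^{ts_0}+J_t$, where $J_t\in\mathcal J$ has word lengths at most $tr_0$. Subexponential growth gives

$$\|Z^t\|\le\rho^t<\frac1{3\sqrt{v(tr_0)}}$$

for large $t$. For a suitable $b$, the coefficients of $J_t$ solve every local problem at level $(h,ts_0,tr_0,b)$.

**Sufficiency.** The weights (6) form a slowly varying partition of unity, a standard device in coarse geometry (Roe, 2003). If $d(i,j)\le r$, then $e^{-2\delta r}p_k(j)\le p_k(i)\le e^{2\delta r}p_k(j)$. Hence

$$\sum_k|p_k(i)-p_k(j)|\le e^{2\delta r}-1.$$

Fix $j$ and put $\bar c=\sum_kp_k(j)c^k$. For $d(i,j)\le r$, the entries of $c_i-\bar c_i$ have modulus at most $b(e^{2\delta r}-1)$. By (4),

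$$\|(\mathcal M(c)-\mathcal M(\bar c))E_j\|\le C(e^{2\delta r}-1)\le\gamma/2.$$

Moreover, $\|\mathcal M(c^k)E_j\|$ is less than $\gamma$ when $d(k,j)\le\bar r$, and is at most $C$ for every $k$. The denominator in (6) is at least one. Since $\mathcal M$ is affine,

$$\|\mathcal M(\bar c)E_j\|\le\gamma+C\sum_{t>\bar r}v(t)e^{-\delta t}\le3\gamma/2.$$

Thus every column of $\mathcal M(c)$ has norm at most $2\gamma$. Every row has at most $v(r)$ nonzero blocks, so the Cauchy–Schwarz inequality gives, for each $\theta$,

$$|\mathcal M(c)x|^2\le v(r)\sum_j|\mathcal M(c)E_jx_j|^2\le\tfrac49|x|^2.$$

Theorem 1 completes the proof. ∎

### C. Proof of Theorem 3

The main step is to show that return paths make the transposed Markov parameters available to the controller.

**Lemma 2.** Under Assumptions 1–3, $BB^\top(A^\top)^l\in\overline{\mathcal J}$ for every $l\ge0$.

*Proof.* Put $P_l=A^lB$. Let $V_a:\ell^2\to\mathbb U$ insert the $a$-th input coordinate at each node, and let $C_b:\mathbb X\to\ell^2$ read the $b$-th state coordinate. Missing coordinates count as zero.

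Let $\mathcal C$ be the closed real algebra of families on $\ell^2$ generated by the $C_bP_lV_a$ and the bounded diagonal operators independent of $\theta$. Then $BV_aZC_b\in\overline{\mathcal J}$ for all $Z\in\mathcal C$. Since

$$BP_l^\top=\sum_{a,b}BV_a(C_bP_lV_a)^\top C_b,$$

it suffices to prove that $(C_bP_lV_a)^\top\in\mathcal C$.

*Step 1: isolating entries.* Suppose that $Z\in\mathcal C$ has $Z_{ij}=0$ for $d(i,j)>r$. Deleting any $\theta$-independent set of entries leaves an element of $\mathcal C$. Indeed, the result is $\sum_\alpha\pi_\alpha Z\Delta_\alpha$, where the $\pi_\alpha$ project onto the classes of an $r$-coloring and the $\Delta_\alpha$ are suitable diagonal $0$–$1$ operators.

Call $\sigma:\mathbb N^+\to\mathbb N^+$ a *forward map* if, for some $r$, every $\sigma(j)$ is reachable from $j$ by a directed path of length at most $r$. Length zero is allowed.

A bounded function $\varphi(\theta,j)$ defines three families, with its values placed at the positions $(j,j)$, $(\sigma(j),j)$ and $(j,\sigma(j))$, respectively. Let $\mathcal K$, $\mathcal F_\sigma$ and $\mathcal R_\sigma$ be the sets of functions for which the respective family lies in $\mathcal C$. These are uniformly closed linear spaces. Multiplying families and deleting entries gives

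$$\mathcal K\mathcal K\subset\mathcal K,\qquad\mathcal K\mathcal R_\sigma\subset\mathcal R_\sigma,\qquad\mathcal F_\sigma\mathcal R_\sigma\subset\mathcal K.$$

The algebra $\mathcal K$ contains all bounded functions of $j$ alone. By polynomial approximation, it contains $1/\varphi$ whenever $\varphi\in\mathcal K$ and $\inf\varphi>0$. Every entry of $(P_l)_{\sigma(j)j}$ belongs to $\mathcal F_\sigma$.

*Step 2: return signals.* Concatenating the chains of Assumption 3 gives, for every $(\theta,j)$, a chain of at most $r\ell$ steps from $\sigma(j)$ to $j$. Consider the finitely many products of at most $r\ell$ generators $C_bP_lV_a$, $l\le\ell$, separated by projections of an $\ell$-coloring. Include the empty product.

The colors determine the intermediate nodes uniquely, so no cancellation occurs in an entry of such a product. For every $(\theta,j)$, one of the products therefore has a $(j,\sigma(j))$ entry of modulus at least $c_0^{r\ell}$. We obtain finitely many $g_q\in\mathcal R_\sigma$ with

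$$\Gamma:=\sum_qg_q^2\ge c_0^{2r\ell}.$$

For $\varphi,\psi\in\mathcal F_\sigma$, it follows that $\varphi\psi\Gamma=\sum_q(\varphi g_q)(\psi g_q)\in\mathcal K$.

*Step 3: the entries of $(P_l)_{\sigma(j)j}$ lie in $\mathcal K$.* We use induction on $l$, simultaneously for all forward maps. The case $l=0$ holds because $B$ is block diagonal.

Let $\varphi_a$ be the entries at index $l$, put $m=\sum_a\varphi_a^2$, and let $\psi$ be an entry of

$$(P_{l+1})_{\sigma(j)j}=A_{\sigma(j)}(P_l)_{\sigma(j)j}+\sum_{k\in\mathscr N_{\sigma(j)}}D_{\sigma(j)k}(P_l)_{kj}.$$

Only nodes $k$ reachable from $j$ within $l$ steps contribute to the last sum, and finitely many forward maps enumerate them. Since $D$ does not depend on $\theta$, the corresponding entry $\kappa$ of that sum lies in $\mathcal K$ by induction. Also, $|\psi-\kappa|\le\|A\|\sqrt m$.

For $\epsilon>0$, Step 2 and the induction hypothesis give

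$$\chi:=\frac{m\Gamma}{m\Gamma+\epsilon}\in\mathcal K,\qquad\chi\psi=\sum_a\frac{\varphi_a\,(\varphi_a\psi\Gamma)}{m\Gamma+\epsilon}\in\mathcal K.$$

Finally,

$$|\psi-\chi\psi-(1-\chi)\kappa|\le\frac{\|A\|\epsilon\sqrt m}{m\Gamma+\epsilon}\le\frac{\|A\|\sqrt\epsilon}{2\sqrt\Gamma}.$$

Letting $\epsilon\to0$ proves that $\psi\in\mathcal K$.

*Step 4: transposition.* Let $\varphi$ be an entry of $(P_l)_{\sigma(j)j}$, so that $\varphi\in\mathcal K\cap\mathcal F_\sigma$. Then $\varphi\Gamma=\sum_q(\varphi g_q)g_q\in\mathcal R_\sigma$. Multiplying by $\varphi^2/(\varphi^2\Gamma+\epsilon)\in\mathcal K$ gives an element of $\mathcal R_\sigma$ within $\sqrt\epsilon/(2\sqrt\Gamma)$ of $\varphi$. Hence $\varphi\in\mathcal R_\sigma$.

Finitely many forward maps cover all nonzero positions of $C_bP_lV_a$. Deleting duplicate entries and summing shows that its transpose lies in $\mathcal C$. ∎

We now prove the theorem. The implications $4\Rightarrow1\Rightarrow2$ are immediate.

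**$2\Rightarrow3$.** Suppose that (7) fails at some $\lambda$ with $\operatorname{Re}\lambda\ge-\mu$. There are $\theta^k\in\Theta$ and unit vectors $y^k$ for which its left-hand side tends to zero. We first replace the $\theta^k$ by a single $\theta$. Pass to a subsequence along which both sequences converge coordinatewise.

If the limit of $y^k$ is nonzero, it lies in $\ell^2$ and has zero residual for the limit network, because each coordinate of the residual involves finitely many nodes.

If the limit is zero, pass to a further subsequence and choose pairwise disjoint finite sets $I_k$ outside which the norm of $y^k$ tends to zero. Truncate $y^k$ to $I_k$ and normalize. Define $\theta_i=\theta_i^k$ on $I_k$, and choose the remaining $\theta_i\in\Sigma_i$ arbitrarily. The residual of a vector depends only on the $\theta_i$ on its support, so the residuals still tend to zero.

In both cases, one network has unit vectors $y$ with arbitrarily small residual norm $\epsilon$. Choose a real unit vector $x(0)$ with $|y^\top x(0)|\ge1/\sqrt2$, and apply the input from statement 2. Then $z=y^\top x$ satisfies $|\dot z-\lambda z|\le\epsilon Me^{-\mu't}$ and $e^{-\lambda t}z(t)\to0$. Integration yields

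$$1/\sqrt2\le|z(0)|\le\frac{\epsilon M}{\mu'-\mu},$$

which is impossible for small $\epsilon$.

**$3\Rightarrow4$.** Choose $\omega>\|A\|$. By Lemma 2, the positive semidefinite family

$$\mathcal G=\sum_{l\ge0}\omega^{-2l}A^lBB^\top(A^\top)^l$$

lies in $\overline{\mathcal J}$. We show that $\|e^{-k\mathcal G}e^{TA}\|<e^{-\mu T}$ for some $k$ and $T$. This estimate is related to the weak observability inequality of Trélat et al. (2020). Its proof uses a version of Berberian's (1962) sequence construction.

Let $\mathcal H$ be the Hilbert direct sum, over $\theta\in\Theta$, of complexified copies of $\mathbb X$. Families act diagonally on $\mathcal H$, with unchanged norm. Consider bounded sequences in $\mathcal H$ modulo null sequences, with norm $\limsup_k|y_k|$. Let $\mathcal Z$ be the closed subspace on which $B^\top(A^\top)^ly_k\to0$ for every $l$. It is invariant under $A^\top$.

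By (7), $\lambda I-A^\top$ is bounded below on $\mathcal Z$ whenever $\operatorname{Re}\lambda\ge-\mu$. A spectral point of maximal real part is a boundary point of the spectrum, hence an approximate eigenvalue. So the spectrum of $A^\top|_{\mathcal Z}$ lies in $\operatorname{Re}\lambda<-\mu$, and

$$\|e^{TA^\top}|_{\mathcal Z}\|<e^{-\mu T}$$

for some $T>0$. This also holds if $\mathcal Z=\{0\}$.

Choose unit vectors $z_k\in\mathcal H$ at which $e^{TA^\top}e^{-k\mathcal G}$ attains its norm to within $1/k$. Put $y_k=e^{-k\mathcal G}z_k$. Then $|y_k|\le1$ and

$$\langle\mathcal Gy_k,y_k\rangle\le\sup_{t\ge0}te^{-2kt}\to0.$$

Thus $(y_k)\in\mathcal Z$, and

$$\limsup_k\|e^{-k\mathcal G}e^{TA}\|=\limsup_k|e^{TA^\top}y_k|<e^{-\mu T}.$$

Finally, take $\nu_i=1$. Every letter $BK$ is a finite sum $\sum_aBV_a(V_a^\top K)$. Hence every element of $\mathcal J$ is a finite sum of products $WR$ with $W\in\mathcal V^+$ and $R\in\mathcal V^-$. Lemma 1(b) applies to $J=-k\mathcal G$, and (P) gives the required controller. ∎
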